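# A Short Regret Analysis of Causal Bandits for Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits causal bandits with soft interventions on a known graph with $N$ nodes, maximum in-degree $d$, and longest causal path of length $L$. For linear structural equation models, Varıcı, Shanmugam, Sattigeri, and Tajer proved that their LinSEM-UCB algorithm has regret $\tilde{\mathcal O}(d^{L+\frac12}\sqrt{NT})$ over $T$ rounds. We give a short, self-contained proof for the same algorithm, with the same confidence radius and assumptions. Beyond the usual least-squares confidence ellipsoid, it uses two telescoping sums, one over causal paths and one over time, joined by the Cauchy–Schwarz inequality. The proof gives the stronger bound $\tilde{\mathcal O}(d^{\frac{L+1}{2}}\sqrt T)$, and it also covers the Bayesian regret of the LinSEM-TS algorithm.

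## 1 Introduction

In a causal bandit problem (Lattimore et al., 2016), a learner repeatedly intervenes on a causal system in order to maximize one of its variables. Varıcı et al. (2023) study the case in which every node follows one of two unknown linear mechanisms, and an intervention selects the active mechanism at each node. There are $2^N$ arms but only $2N$ regression problems. Their main theorem shows that an optimistic algorithm built on these regressions has regret $\tilde{\mathcal O}(d^{L+\frac12}\sqrt{NT})$. Our purpose is to simplify its proof.

**Literature review.** The existing analyses fall into three groups, according to how they measure the estimation error at a node.

The first group controls the error of the parameter vectors. Varıcı et al. (2023) expand the powers of the estimated weight matrix, bound the extreme eigenvalues of the Gram matrices with a matrix Freedman inequality, and track how often each mechanism is used. When the noise means are known, Yan et al. (2024a) remove the factor $\sqrt N$ with a weighted least-squares algorithm, and Yan and Tajer (2024) remove it with an elimination algorithm. Both analyses still depend on eigenvalues of the Gram matrices.

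The second group treats general mechanisms and propagates errors through the graph by Lipschitz continuity. It includes the Gaussian process analyses of Sussex et al. (2023) and Zhang and Lu (2026). It also includes the simplest earlier route we know to a comparable bound, due to Yan et al. (2024b). Their algorithm GCB-UCB has regret $\tilde{\mathcal O}(Kd^L\sqrt T)$ for linear models, where $K$ is a product of Lipschitz constants. The proof combines covering-number confidence sets, the eluder-dimension bound on cumulative widths (Russo and Van Roy, 2013), estimates of both complexity measures for linear classes, and a lemma that compounds errors over causal depth.

The third group is closest to our method. Feng and Chen (2023), adapting an argument of Li et al. (2020) for influence maximization, bound the reward error by a sum of nodewise errors evaluated at the *observed* parent values. They then apply an elliptical potential lemma. We borrow this plan. Their interventions are hard and their main model is binary, with an extension to continuous linear models. Their smoothness lemma uses a threshold representation of the binary model, and summing it over the nodes costs a factor of $N$.

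**Contributions.** We prove the theorem of Varıcı et al. (2023) without matrix concentration, lower bounds on second moments, covering numbers, or the eluder dimension. One exact identity replaces the level-by-level propagation of errors. It shows that the regret is governed by the square root of the number of directed paths into the reward node. Every lemma we use is proved below.

**Key technical challenges.** The first difficulty is that the mean reward is a polynomial of degree up to $L+1$ in the unknown weights. Expanding it produces products of estimation errors. We instead substitute the observed data into the optimistic model. The reward error is then *linear* in the nodewise prediction errors, with the optimistic path weights as coefficients.

The second difficulty is that the covariates at a node depend on all upstream interventions. We never need to study their distribution. The prediction error is evaluated at the same vector that is then added to the Gram matrix, so a deterministic bound on the sum of its squares suffices.

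**Organization.** Section 2 specifies the model. Section 3 gives the path identity and the estimators. Section 4 proves the main theorem, and Section 5 derives its Bayesian counterpart. Section 6 discusses the result. Appendix A contains the standard proof of the confidence bound.

## 2 Problem Setup

**Notations.** We write $[N]\triangleq\{1,\dots,N\}$, use $\|\cdot\|$ for the Euclidean norm, and set $\|u\|_{\mathbf V}\triangleq\sqrt{u^\top\mathbf Vu}$. As in Varıcı et al. (2023), $\tilde{\mathcal O}$ suppresses constants and logarithms, including their $L$-th powers, and treats the bounds $m$ and $m_B$ below as constants. Theorem 1 is explicit and does not depend on this convention.

**Graphical model.** Let $\mathcal G$ be a known directed acyclic graph on $[N]$. Node $i$ has parent set ${\rm pa}(i)$ and in-degree $d_i$. Let $d\triangleq\max_i d_i\ge1$, and let $L$ be the largest number of edges on a directed path. Define
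$$X\triangleq(1,X_1,\dots,X_N)^\top,\qquad Z_i\triangleq\big(1,(X_j)_{j\in{\rm pa}(i)}\big)^\top\in\mathbb R^{d_i+1}.$$

A *weight matrix* $\Theta$ assigns to each node $i$ an intercept $[\Theta]_{0,i}$ and edge weights $[\Theta]_{j,i}$ for $j\in{\rm pa}(i)$. These form its column $[\Theta]_i\in\mathbb R^{d_i+1}$. Varıcı et al. pad these vectors with zeros. As in their analysis, both true and candidate weights are supported on the known graph, so we omit the padding.

**Soft intervention model.** There are two unknown weight matrices, $\mathbf B$ and $\mathbf B^*$. An intervention is a set $a\in\mathcal A\triangleq2^{[N]}$. Its weight matrix $\mathbf B_a$ has $i$-th column $[\mathbf B^*]_i$ if $i\in a$ and $[\mathbf B]_i$ otherwise. Under $a$,
$$X_i=\langle[\mathbf B_a]_i,Z_i\rangle+\epsilon_i,\qquad i\in[N].\tag{1}$$
The noise terms are independent, have mean zero, and satisfy $\mathbb E[e^{\lambda\epsilon_i}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

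**Assumption 1 (Boundedness).** For known constants $m_B$ and $m$, and under every $a\in\mathcal A$, we have $\|[\mathbf B_a]_i\|\le m_B$ for all $i$, and $\|X\|\le m$.

**Causal bandit model.** In round $t$, the learner selects $a_t$ and observes $X(t)$. This vector is generated by (1) with noise $\epsilon(t)$ that is independent of the past and of $a_t$. The reward is $X_N(t)$. Let $\mu_a$ be the mean of $X_N$ under $a$, so that $|\mu_a|\le m$, and let $a^*$ maximize $\mu_a$. All ties are broken in a fixed lexicographic order. The expected regret is
$$\mathbb E[R(T)]\triangleq\mathbb E\sum_{t=1}^T(\mu_{a^*}-\mu_{a_t}).$$
The Bayesian regret ${\rm BR}(T)$ is its average over a prior on $(\mathbf B,\mathbf B^*)$.

## 3 Causal Bandits Methodology

**Reward modeling.** Let $\mathcal P$ be the set of directed paths in $\mathcal G$ that end at $N$, including the path of length zero. For $p\in\mathcal P$, let $s(p)$ be its first node. Let $w_\Theta(p)$ be the product of the edge weights of $\Theta$ along $p$, where the empty product is $1$. Define
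$$f(\Theta)\triangleq\sum_{p\in\mathcal P}w_\Theta(p)\,[\Theta]_{0,s(p)},\qquad P\triangleq|\mathcal P|\le\sum_{\ell=0}^Ld^\ell,\qquad M\triangleq\sum_{\ell=0}^Lm_B^{2\ell}.$$

The function $f$ is the reward function of Varıcı et al., with their matrix powers written out as sums over paths. Identity (2) below is a form of the path rule of Wright (1934). We use it in the way that simulation lemmas and Bellman-error decompositions are used in reinforcement learning (Kearns and Singh, 2002; Jiang et al., 2017).

**Lemma 1.** *Let $\Theta$ be a weight matrix whose columns have norm at most $m_B$. For arbitrary real numbers $X_1,\dots,X_N$,*
$$f(\Theta)-X_N=\sum_{p\in\mathcal P}w_\Theta(p)\Big(\langle[\Theta]_{s(p)},Z_{s(p)}\rangle-X_{s(p)}\Big).\tag{2}$$
*Moreover,*
$$\sum_{p\in\mathcal P}w_\Theta(p)^2\le M\qquad\text{and}\qquad\sum_{p\in\mathcal P}(d_{s(p)}+1)=2P-1.\tag{3}$$

*Proof.* Each path of positive length in $\mathcal P$ arises in exactly one way by prefixing a node $j\in{\rm pa}(s(p))$ to some $p\in\mathcal P$. This multiplies the weight by $[\Theta]_{j,s(p)}$. Hence
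$$\sum_{p\in\mathcal P}w_\Theta(p)\sum_{j\in{\rm pa}(s(p))}[\Theta]_{j,s(p)}X_j=\sum_{p\in\mathcal P}w_\Theta(p)X_{s(p)}-X_N.$$
Adding $f(\Theta)$ to both sides and rearranging gives (2).

The same correspondence gives $\sum_p d_{s(p)}=P-1$. It also shows that the sum of $w_\Theta(p)^2$ over paths of length $\ell+1$ is at most $m_B^2$ times the sum over paths of length $\ell$. These two facts give (3). ∎

Setting $\Theta=\mathbf B_a$ in (2) and taking expectations under (1) shows that $\mu_a=f(\mathbf B_a)$.

**Estimating parameter vectors.** Each mechanism is estimated by ridge regression on the rounds in which it was active:
$$\mathbf V_i(t)\triangleq I+\sum_{r\le t:\,i\notin a_r}Z_i(r)Z_i(r)^\top,\qquad[\mathbf B(t)]_i\triangleq\mathbf V_i(t)^{-1}\sum_{r\le t:\,i\notin a_r}Z_i(r)X_i(r).$$
Define $\mathbf V_i^*(t)$ and $[\mathbf B^*(t)]_i$ in the same way from the rounds with $i\in a_r$. We write $\mathbf V_{i,a}(t)$ and $[\mathbf B_a(t)]_i$ for the starred quantities when $i\in a$, and for the unstarred ones otherwise.

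## 4 LinSEM-UCB Algorithm

**Algorithm details.** The algorithm of Varıcı et al. (2023) uses the radius
$$\beta_T\triangleq m_B+\sqrt{2\log(2NT)+(d+1)\log\big(1+m^2T/(d+1)\big)}$$
and the confidence sets
$$\mathcal C_{i,a}(t)\triangleq\Big\{\theta\in\mathbb R^{d_i+1}:\ \|\theta\|\le m_B,\ \ \|\theta-[\mathbf B_a(t-1)]_i\|_{\mathbf V_{i,a}(t-1)}\le\beta_T\Big\}.$$
In round $t$, it plays an intervention $a_t$ that maximizes
$${\rm UCB}_a(t)\triangleq\max\big\{f(\Theta):\ [\Theta]_i\in\mathcal C_{i,a}(t)\text{ for all }i\in[N]\big\},$$
where $\max\emptyset=-\infty$.

**Regret analysis.** Let $\mathcal E_t$ be the event that $[\mathbf B_a]_i\in\mathcal C_{i,a}(t)$ for all $i$ and $a$. On this event, $\mu_a\le{\rm UCB}_a(t)$ for every $a$. The next two lemmas hold under Assumption 1 for any policy. The first is the fixed-time case of the confidence bound of Abbasi-Yadkori et al. (2011), which the original analysis also uses.

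**Lemma 2.** *For every $t\in[T]$, we have $\mathbb P(\mathcal E_t^{\rm c})\le1/T$.*

*Proof.* See Appendix A. ∎

The second is the elliptical potential argument, in the form that uses the updated Gram matrix (Lai and Wei, 1982; Hazan et al., 2007).

**Lemma 3.** *Fix a node $i$ and a realization of the data. Suppose that $u_1,\dots,u_T\in\mathbb R^{d_i+1}$ satisfy $\|u_t\|\le2m_B$ and $\|u_t\|_{\mathbf V_{i,a_t}(t-1)}\le2\beta_T$. Then*
$$\sum_{t=1}^T\langle u_t,Z_i(t)\rangle^2\le8(\beta_T^2+m^2m_B^2)(d_i+1)\log(1+m^2T).$$

*Proof.* Write $z=Z_i(t)$, $\mathbf V=\mathbf V_{i,a_t}(t-1)$, and $\mathbf V_+=\mathbf V_{i,a_t}(t)=\mathbf V+zz^\top$. Set $q_i(t)\triangleq z^\top\mathbf V_+^{-1}z$. By the Cauchy–Schwarz inequality,
$$\langle u_t,z\rangle^2\le\|u_t\|_{\mathbf V_+}^2\,q_i(t)=\big(\|u_t\|_{\mathbf V}^2+\langle u_t,z\rangle^2\big)q_i(t)\le4(\beta_T^2+m^2m_B^2)\,q_i(t).\tag{4}$$
Since $\det\mathbf V=\det(\mathbf V_+-zz^\top)=(1-q_i(t))\det\mathbf V_+$, we have $q_i(t)\le\log\det\mathbf V_+-\log\det\mathbf V$. These differences telescope for each of the two mechanisms, so
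$$\sum_{t=1}^Tq_i(t)\le\log\det\mathbf V_i(T)+\log\det\mathbf V_i^*(T)\le2(d_i+1)\log(1+m^2T).\tag{5}$$
The last step holds because both matrices are at most $(1+m^2T)I$. Summing (4) over $t$ and applying (5) proves the lemma. ∎

**Sketch of the result.** Optimism and (2) bound the regret by a sum, over pairs $(t,p)$, of a path weight times a prediction error. Lemma 1 bounds the squared weights, and Lemma 3 bounds the squared errors. The Cauchy–Schwarz inequality combines the two.

**Theorem 1.** *Under Assumption 1, LinSEM-UCB satisfies $\mathbb E[R(T)]\le2m+\Gamma_T$ for every $T\ge1$, where*
$$\Gamma_T\triangleq4\sqrt{(\beta_T^2+m^2m_B^2)\,M\,P\,T\log(1+m^2T)}.$$

*Proof.* On $\mathcal E_t$, let $\Theta_t$ be the weight matrix that attains ${\rm UCB}_{a_t}(t)$, which exists by compactness. On $\mathcal E_t^{\rm c}$, let $\Theta_t=\mathbf B_{a_t}$. Define the prediction errors
$$\xi_i(t)\triangleq\big\langle[\Theta_t]_i-[\mathbf B_{a_t}]_i,\ Z_i(t)\big\rangle.$$
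The two columns in this expression either coincide or both lie in $\mathcal C_{i,a_t}(t)$. Thus, on every realization, Lemma 3 applies to their difference and Lemma 1 applies to $\Theta_t$.

By (1) and (2),
$$f(\Theta_t)-X_N(t)=\sum_{p\in\mathcal P}w_{\Theta_t}(p)\big(\xi_{s(p)}(t)-\epsilon_{s(p)}(t)\big).$$
The matrix $\Theta_t$ is bounded and is determined by the past and $a_t$. It is therefore independent of $\epsilon(t)$, and the noise terms vanish in expectation. Also, $\mathbb E[X_N(t)]=\mathbb E[\mu_{a_t}]$. We sum over $t$ and apply the Cauchy–Schwarz inequality, followed by Lemma 3 and (3):
$$\begin{aligned}
\mathbb E\sum_{t=1}^T\big(f(\Theta_t)-\mu_{a_t}\big)
&=\mathbb E\sum_{t,p}w_{\Theta_t}(p)\,\xi_{s(p)}(t)\\
&\le\mathbb E\Bigg[\sqrt{\sum_t\sum_pw_{\Theta_t}(p)^2}\ \sqrt{\sum_p\sum_t\xi_{s(p)}(t)^2}\Bigg]\\
&\le\sqrt{TM}\,\sqrt{2P\cdot8(\beta_T^2+m^2m_B^2)\log(1+m^2T)}=\Gamma_T.
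\end{aligned}\tag{6}$$
So far we have not used the rule for choosing $a_t$, so (6) holds for any policy.

For LinSEM-UCB, on $\mathcal E_t$ we have $\mu_{a^*}\le{\rm UCB}_{a^*}(t)\le{\rm UCB}_{a_t}(t)=f(\Theta_t)$. On $\mathcal E_t^{\rm c}$ we have $\mu_{a^*}\le\mu_{a_t}+2m=f(\Theta_t)+2m$. By (6) and Lemma 2,
$$\mathbb E[R(T)]\le\Gamma_T+2m\sum_{t=1}^T\mathbb P(\mathcal E_t^{\rm c})\le\Gamma_T+2m.\qquad∎$$

The main theorem of Varıcı et al. (2023) follows, with a smaller rate.

**Theorem 2.** *Under Assumption 1, LinSEM-UCB satisfies*
$$\mathbb E[R(T)]=\tilde{\mathcal O}\big(d^{\frac{L+1}2}\sqrt T\big),\qquad\text{and in particular}\qquad\mathbb E[R(T)]=\tilde{\mathcal O}\big(d^{L+\frac12}\sqrt{NT}\big).$$

*Proof.* In Theorem 1, use $\beta_T=\tilde{\mathcal O}(\sqrt d)$, $P\le(L+1)d^L$, and $\sqrt M\le(1+m_B)^L$. ∎

**Remark 1 (Comparison of explicit bounds).** No loss is concealed in the $\tilde{\mathcal O}$ notation. Since $m\ge1$ and $\beta_T\ge1$, we have
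$$\sqrt{\beta_T^2+m^2m_B^2}\le m(\beta_T+m_B),\qquad\sqrt M\le(\beta_T+m_B)^L,\qquad\log(1+m^2T)\le m^2\log(1+T).$$
Together with $P\le(d+1)^L$, Theorem 1 gives
$$\mathbb E[R(T)]\le2m+2(\beta_T+m_B)^{L+1}(d+1)^{\frac L2}\cdot\Big(2m^2\sqrt{T\log(1+T)}\Big).$$
This is the explicit bound of Varıcı et al., with the last factor in place of their quantity $\lambda_T$. The leading term of their estimate of $\lambda_T$ is at least $4\sqrt2\,m^2\kappa_{\min}^{-1}\sqrt{NT\log(1+T)}$. Here $\kappa_{\min}$ is the smallest eigenvalue among the second-moment matrices of the $Z_i$, and it is at most $1$ because $Z_i=1$ at a root. Our factor is therefore smaller than that term for all values of the parameters.

**Remark 2 (Dependence on $m$).** The bound $m$ can be large in a large graph. A small change makes it enter the $\sqrt T$ term only logarithmically. The middle expression in (4) gives
$$\xi_i(t)^2\le4\beta_T^2q_i(t)+2mm_Bq_i(t)|\xi_i(t)|,\qquad\text{so}\qquad|\xi_i(t)|\le2\beta_T\sqrt{q_i(t)}+2mm_Bq_i(t).$$
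Let $\Lambda\triangleq\log(1+m^2T)$. By (3) and (5), $\sum_{t,p}q_{s(p)}(t)\le4P\Lambda$. Substitute the bound on $|\xi_i(t)|$ into the first line of (6). Using Cauchy–Schwarz for the first term and $|w_{\Theta_t}(p)|\le\sqrt M$ for the second, we obtain
$$\mathbb E[R(T)]\le2m+4\beta_T\sqrt{MPT\Lambda}+8mm_B\sqrt M\,P\Lambda.\tag{7}$$

## 5 LinSEM-TS Algorithm

In each round, LinSEM-TS samples $(\mathbf B,\mathbf B^*)$ from the posterior and plays the intervention that is optimal for the sample. Because (6) holds for any policy, the posterior sampling argument of Russo and Van Roy (2014) applies directly.

**Assumption 2 (Bounded prior).** Assumption 1 holds, with common constants $m_B$ and $m$, for almost every $(\mathbf B,\mathbf B^*)$ under the prior.

**Theorem 3.** *Under Assumption 2, LinSEM-TS satisfies ${\rm BR}(T)\le4m+\Gamma_T=\tilde{\mathcal O}(d^{\frac{L+1}2}\sqrt T)$.*

*Proof.* Let $U_a(t)$ be ${\rm UCB}_a(t)$ clipped to $[-m,m]$. It is a function of the history before round $t$. Given that history, $a_t$ and $a^*$ have the same distribution, so $\mathbb E[U_{a^*}(t)]=\mathbb E[U_{a_t}(t)]$.

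On $\mathcal E_t$, we have $\mu_a\le U_a(t)\le{\rm UCB}_a(t)$ for all $a$. Hence, with $\Theta_t$ as in the proof of Theorem 1,
$$\mu_{a^*}\le U_{a^*}(t)+2m\mathbb 1_{\mathcal E_t^{\rm c}}\qquad\text{and}\qquad U_{a_t}(t)\le f(\Theta_t)+2m\mathbb 1_{\mathcal E_t^{\rm c}}.$$
Lemma 2 and (6) hold conditionally on $(\mathbf B,\mathbf B^*)$, and thus also after averaging over the prior. It follows that $\mathbb E[\mu_{a^*}]\le\mathbb E[f(\Theta_t)]+4m/T$. Subtract $\mathbb E[\mu_{a_t}]$, sum over $t$, and apply (6). ∎

## 6 Discussion

**Background.** The exponent in the original bound has two sources. A factor $d^{L/2}$ comes from the number of causal paths. A further factor $d^{(L+1)/2}$ comes from paying the confidence radius at every level of the graph.

**Contributions.** Identity (2) pays the radius once, since its coefficients are optimistic weights that the algorithm already constrains in norm. This both shortens the proof and lowers the exponent. For $m_B=1$, the leading term of (7) is $\sqrt{L+1}\,d^{\frac{L+1}2}\sqrt T$ up to logarithms when $d\ge2$. The coefficient of $L$ in the exponent then agrees with the lower bound $\Omega(d^{\frac L2-2}\sqrt T)$ of Varıcı et al. (2023). We have not revisited that bound, whose instances use Gaussian noise and so fall outside Assumption 1. The larger lower bound $\Omega(d^{L-\frac32}\sqrt T)$ of Yan and Tajer (2024) is consistent with our results. It bounds the weights entrywise, which allows $m_B$ to be of order $\sqrt d$.

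**Future directions.** Our results do not determine the exact polynomial factor in $d$. It is also natural to ask for which graphs the dependence on $\sqrt P$ in Theorem 1 is optimal.

## Appendix A: Proof of Lemma 2

We follow the method of mixtures as used by Abbasi-Yadkori et al. (2011). Fix $t\in[T]$, a node $i$, and one of its two mechanisms, with true vector $\theta$. Let $z_r=Z_i(r)$ if this mechanism is active in round $r$, and let $z_r=0$ otherwise. Set
$$\mathbf V\triangleq I+\sum_{r<t}z_rz_r^\top,\qquad S\triangleq\sum_{r<t}\epsilon_i(r)z_r.$$
By (1), the ridge estimate $\hat\theta$ satisfies $\hat\theta-\theta=\mathbf V^{-1}(S-\theta)$. Since $\mathbf V\succeq I$,
$$\|\hat\theta-\theta\|_{\mathbf V}\le\|S\|_{\mathbf V^{-1}}+m_B.\tag{8}$$

The vector $z_r$ is determined by $a_r$ and the round-$r$ noise at the proper ancestors of $i$. Thus $\epsilon_i(r)$ is independent of $z_r$ and the past, taken jointly. Conditioning one round at a time gives, for each fixed $\lambda\in\mathbb R^{d_i+1}$,
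$$\mathbb E\exp\Big(\langle\lambda,S\rangle-\tfrac12\lambda^\top(\mathbf V-I)\lambda\Big)\le1.$$
Integrating over $\lambda\sim\mathcal N(0,I)$ yields
$$\mathbb E\Big[(\det\mathbf V)^{-1/2}\exp\big(\tfrac12\|S\|_{\mathbf V^{-1}}^2\big)\Big]\le1.$$
By Markov's inequality, with probability at least $1-\frac1{2NT}$,
$$\|S\|_{\mathbf V^{-1}}^2\le2\log(2NT)+\log\det\mathbf V\le2\log(2NT)+(d+1)\log\Big(1+\frac{m^2T}{d+1}\Big).$$
The second step is the arithmetic–geometric mean inequality, applied to the eigenvalues of $\mathbf V$ together with $d-d_i$ ones. These $d+1$ numbers sum to at most $d+1+m^2T$.

On this event, (8) gives $\|\hat\theta-\theta\|_{\mathbf V}\le\beta_T$. Since $\|\theta\|\le m_B$, the vector $\theta$ lies in its confidence set. A union bound over the $2N$ mechanisms completes the proof. ∎
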